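# Spectral risk-based learning using finitely many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a learner must know about its loss distribution in order to minimize a spectral risk. For every spectrum, we determine up to constant factors the error of the best reformulation as an expected loss with $k$ parameters. For smooth spectra this gives the approximate elicitation complexity with its sharp constant, even under heavy tails. We then consider gradient methods that weight each example using $k$ fitted statistics and $M$ ancillary losses. Every such method is dominated by one using only quantiles and ranks, so the optimal bias equals the distance from the spectrum to piecewise polynomials with $k$ breakpoints and degree $M$. With bounded weights, bias $\varepsilon$ for all Lipschitz spectra is attainable exactly when $(k+1)(k+1+M)\gtrsim\varepsilon^{-2}$, up to logarithms.

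**Contents.** 1 Introduction · 2 Related work · 3 Preliminaries · 4 Guarantees for expected-loss surrogates · 5 Guarantees for reweighted gradients · 6 Fast implementations · 7 Concluding remarks · A Detailed proofs

## 1 Introduction

The conditional value-at-risk (CVaR) is the minimum of an expected loss over one extra scalar [19]. This formula makes the ordinary tools of risk minimization available for it. Spectral risks [1] express a much wider range of preferences, but the weight they give an example depends on the entire loss distribution, which is unknown and changes during training.

Holland and Haress [11] address this difficulty in two ways. Their main procedure draws a large ancillary sample at each step to estimate the loss distribution. Their fast procedure fits a two-parameter model, and they suggest better modeling as a route to improvement. A third common approach replaces the risk by a finite mixture of CVaRs. Each approach compresses an infinite-dimensional object into finitely many numbers. It is natural to hope that a better model, score or weighting rule would compress it much more efficiently.

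We determine the limits of such designs. In section 4 we show that CVaR mixtures are optimal up to constants among all convex reformulations, for every spectrum. For a smooth spectrum $\sigma$ and losses in $[0,1]$, recovering the risk to accuracy $\varepsilon$ takes
$$
\Big(\frac14\int_0^1\sqrt{\sigma'(u)}\,du+o(1)\Big)\,\varepsilon^{-1/2}
$$
parameters. When the losses are Lipschitz but unrestricted in size, learning can require order $\varepsilon^{-1}$ parameters. In section 5 we allow fitted statistics and ancillary data together, and obtain the optimal gradient bias exactly, for every spectrum and every moment condition on the gradients. Section 6 applies this to the fast procedure of [11].

## 2 Related work

**Optimization of spectral risks.** Using one threshold per CVaR level goes back to Acerbi and Simonetti [2], and is used with discretized spectra in reinforcement learning [13]. Sorted minibatches are studied by Kawaguchi and Lu [12], Levy et al. [15] and Mehta et al. [17], and the latter two bound the resulting bias. Levy et al. also lower its cost using multilevel Monte Carlo. Ge and Jiang [10] treat the empirical problem on a fixed dataset. These works analyze particular constructions. Our upper bounds use the same ingredients, and our main contribution is to prove that other constructions cannot do better.

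**Elicitation and convex surrogates.** The number of reports needed to recover a statistic by minimizing an expected score is its elicitation complexity [14]. Fissler and Ziegel [8] elicit a mixture of $k$ CVaRs with $k+1$ reports, and Frongillo and Kash [9] prove a matching lower bound among identifiable properties. Dimension lower bounds for consistent convex surrogates appear in [6, 20], and scores with several observations in [3]. These results concern exact recovery. An approximate notion for discrete classification is studied in [7]. We know of no earlier determination of the approximate complexity of a spectral risk.

**Proof techniques.** Borsuk's theorem is a standard source of lower bounds in nonlinear approximation [4]. Continuity alone gives nothing here, since the risk is itself a single continuous statistic, so we combine it with linearity of the expected score. The observation that $k$ estimating equations leave a flat of codimension $k$ underlies [6, 9]. The use of Ramsey's theorem to reduce an algorithm to comparisons is due to Yao [21] and Moran, Snir and Manber [18]. Our knot counting follows classical polygonal approximation [16].

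## 3 Preliminaries

### 3.1 Setup

A *spectrum* is a non-decreasing $\sigma:[0,1)\to\mathbb R_+$ with integral one. It need not be bounded or continuous. For $X\sim P$ with distribution function $F$ and quantile function $Q$, the *spectral risk* is
$$
\rho(X)=\rho(P):=\int_0^1Q(u)\sigma(u)\,du .
$$
A learning problem consists of a convex set $\mathcal W$ and a loss $L(w;z)$ that is convex in $w$. Its objective is $R(w):=\rho(L(w;Z))$.

The function $\Gamma(u):=u-\int_0^u\sigma$ is continuous and concave, and vanishes at $0$ and $1$. Let $D(u,u')$ be the largest vertical distance between $\Gamma$ and its chord on $[u,u']$. Define
$$
\gamma_k:=\min_{0=u_0\le\dots\le u_{k+1}=1}\ \max_j D(u_j,u_{j+1}).
$$

A *$k$-parameter surrogate* is a real function $S(\theta;z)$ of $\theta\in\Theta\subset\mathbb R^k$ that is bounded below for each $z$. Write $B(P):=\inf_\theta \mathbf E_PS(\theta;Z)$. A sequence $(\theta_i)$ is *minimizing* for $P$ if $\mathbf E_PS(\theta_i;Z)\to B(P)$.

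Some restriction is needed, since a single real parameter can index an arbitrarily fine finite net. We call $S$ *regular* if, for each finite set of outcomes and each $\eta>0$, there is a continuous map $P\mapsto\theta_\eta(P)\in\Theta$ on the laws supported on that set, satisfying
$$
\mathbf E_PS(\theta_\eta(P);Z)\le B(P)+\eta .
$$
No smoothness or quantitative stability is required.

### 3.2 Basic properties

Let $\mathrm{pin}_\beta(y):=\max\{\beta y,(\beta-1)y\}$. The first lemma restates the formula of [2, 19].

**Lemma 1.** *For integrable $X$, we have $\rho(X)=\mathbf EX+\int\Gamma(F(x))\,dx$. Let $h$ be concave and piecewise linear, with $h(0)=h(1)=0$ and slope dropping by $\mu_j$ at $\beta_j$, for $j=1,\dots,k$. Then*
$$
S_h(\theta;x):=x+\sum_{j=1}^k\mu_j\,\mathrm{pin}_{\beta_j}(x-\theta_j)
$$
*is jointly convex, and $\min_\theta\mathbf ES_h(\theta;X)=\mathbf EX+\int h(F(x))\,dx$. If $h$ interpolates $\Gamma$ at its knots, then $S_h$ is non-decreasing in $x$.*

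*Proof.* The first identity follows from Fubini's theorem and $\int_u^1(\sigma-1)=\Gamma(u)$. Next,
$$
\mathbf E\,\mathrm{pin}_\beta(X-t)=\int_{-\infty}^t(1-\beta)F+\int_t^\infty\beta(1-F).
$$
Its minimum over $t$ is $\int\min\{(1-\beta)F,\beta(1-F)\}$. Now use $h(u)=\sum_j\mu_j\min\{(1-\beta_j)u,\beta_j(1-u)\}$. The smallest slope of $S_h$ in $x$ is $1-h'(0)$, which for an interpolant is an average of $\sigma$. ∎

The second part of the next lemma is the construction of [8, 9].

**Lemma 2.** *Every surrogate that is convex in $\theta$ on a convex set is regular. If $S$ is convex on $\mathbb R^k$, then*
$$
S'(\theta,r;z):=e^{-r}\big(S(\theta;z)-r-1\big)
$$
*is regular. Whenever $B(P)$ is finite, $r_i\to B(P)$ along every minimizing sequence of $S'$.*

*Proof.* On a finite outcome set, add a constant so that $S\ge0$. If $P_i\to P$, then $P\le(1+o(1))P_i$ pointwise, and hence
$$
\mathbf E_PS(\theta;Z)\le(1+o(1))\,\mathbf E_{P_i}S(\theta;Z)\quad\text{uniformly in }\theta. \tag{1}
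$$
Thus $B$ is lower semicontinuous. As an infimum of linear functions it is also upper semicontinuous. Each law therefore has a neighborhood on which a single $\theta$ is $\eta$-optimal. Averaging these parameters with a partition of unity gives $\theta_\eta$.

For the second claim, put $m=\mathbf ES(\theta;Z)$ and $y=r-m$. Then $\mathbf ES'=-e^{-m}(1+y)e^{-y}$. A sequence is minimizing exactly when $m\to B(P)$ and $y\to0$. The choice $\theta=\theta_\eta(P)$, $r=m$ proves regularity. ∎

Let $\mathbb S^m$ be the unit $\ell_1$-sphere in $\mathbb R^{m+1}$. The Borsuk–Ulam theorem says that every continuous map $\mathbb S^m\to\mathbb R^m$ takes the same value at some antipodal pair.

**Lemma 3.** *Let $S$ be a regular $k$-parameter surrogate and let $l\ge0$. Let $v\mapsto P_v$ be a continuous map from $\mathbb S^{k+l}$ to the laws on a finite set, and let $\phi:\mathbb S^{k+l}\to\mathbb R^l$ be continuous. There is a $v$ with $\phi(v)=\phi(-v)$ such that a single sequence is minimizing for $P_v$, $P_{-v}$ and $\bar P:=(P_v+P_{-v})/2$. In particular, $B(\bar P)=(B(P_v)+B(P_{-v}))/2$.*

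*Proof.* Apply Borsuk–Ulam to $v\mapsto(\theta_{1/i}(P_v),\phi(v))$. This gives $v_i$ with $\phi(v_i)=\phi(-v_i)$, and a parameter $\theta_i$ that is $1/i$-optimal for both $P_{\pm v_i}$. Pass to a subsequence with $v_i\to v$. By (1) and continuity of $B$, neither of which used convexity, $(\theta_i)$ is minimizing for both $P_{\pm v}$. Its expected score under $\bar P$ tends to $(B(P_v)+B(P_{-v}))/2$, which is at most $B(\bar P)$. ∎

## 4 Guarantees for expected-loss surrogates

**Learning procedures.** We consider three uses of a regular surrogate with at most $k$ parameters. The last two allow an arbitrary map $\psi$ to be applied to the fitted parameter.

- *Representing the risk.* The error is $|B(P)-\rho(P)|$.
- *Eliciting the risk.* The error is $\limsup_i|\psi(\theta_i)-\rho(P)|$.
- *Learning under a given loss $L$.* Here $\psi$ maps into $\mathcal W$, and the error is $\limsup_iR(\psi(\theta_i))-\inf_{\mathcal W}R$.

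In each case, take the supremum over laws and minimizing sequences, and then the infimum over $S$ and $\psi$. Denote the results by $\mathrm{val}_k$, $\mathrm{eli}_k$ and $\mathrm{opt}_k(L)$. The first two refer to laws on $[0,1]$.

For learning, the surrogate may depend on the data in any way, and it need not approximate the risk. All three errors are measured at the population level, so they persist with unlimited data.

**Theorem 4 (Optimality of CVaR mixtures).** *For every spectrum and every $k\ge1$,*
$$
\frac{\gamma_k}4\le\mathrm{val}_k\le\frac{\gamma_k}2,\qquad \frac{\gamma_k}4\le\mathrm{eli}_k\le\frac{\gamma_{k-1}}2 .
$$
*Every convex loss with values in $[0,1]$ and $\mathcal W\subset\mathbb R^d$ satisfies $\mathrm{opt}_{k+d}(L)\le\gamma_k$. Conversely, the loss $L_0(w;x,y):=wx+(1-w)y$, with $w,x,y\in[0,1]$, satisfies*
$$
\mathrm{opt}_k(L_0)\ge\gamma_{k+1}/8 .
$$
*For the linear spectrum $\sigma(u)=1+\kappa(u-\frac12)$, we have exactly $\mathrm{val}_k=\kappa/(16(k+1)^2)$.*

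Thus spectral risk minimization reduces exactly to convex expected-loss minimization with finitely many parameters if and only if $\sigma$ has finitely many steps. The obstruction is already present when dividing a budget between two assets. Proofs of this and the remaining results are in the appendix.

**Parameter complexity.** For smooth spectra, the factor between the bounds on $\mathrm{val}_k$ and $\mathrm{eli}_k$ disappears in the limit. To cover heavy tails, we measure error relative to a scale $\mathrm{sc}(P)$, in either of two settings.

- (a) Laws are supported on $[0,1]$, with $\omega\equiv1$ and $\mathrm{sc}(P):=1$.
- (b) The function $\omega$ is continuous and concave, positive on $(0,1)$, and zero at the endpoints. All laws on $\mathbb R$ with finite $\mathrm{sc}(P):=\int\omega(F(x))\,dx$ are allowed.

For example, $\omega(u)=\min\{u,1-u\}$ gives $\mathrm{sc}(P)=\min_t\mathbf E|X-t|$, which requires only a first moment.

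**Theorem 5 (Sharp constant).** *Let $\sigma\in C^1[0,1]$. Let $k(\varepsilon)$ be the least number of parameters with which a regular surrogate represents $\rho$ to within $\varepsilon\,\mathrm{sc}(P)$ for every allowed $P$. Then*
$$
\lim_{\varepsilon\to0}\sqrt\varepsilon\,k(\varepsilon)=\frac14\int_0^1\sqrt{\frac{\sigma'(u)}{\omega(u)}}\,du ,
$$
*and convex surrogates attain this limit. The same limit holds for eliciting $\rho$ with regular surrogates.*

**Losses of unrestricted size.** Ordinary stochastic convex optimization needs bounds on the variation of the loss over $\mathcal W$, but none on its size. Under that assumption alone, the required number of parameters is squared. The next result takes the supremum over all laws with integrable losses.

**Theorem 6.** *Let $\sigma$ be Lipschitz, with $0<\kappa_-\le\sigma'\le\kappa_+$ almost everywhere. If $\mathcal W\subset\mathbb R^d$ and $|L(w;z)-L(w';z)|\le1$ for all $w,w',z$, then*
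$$
\mathrm{opt}_{k+d}(L)\le\frac{\kappa_+}{2(k+1)} .
$$
*The loss $L_1(w;x,\xi):=x+w\xi$, with $w\in[0,1]$, $x\in\mathbb R$ and $|\xi|\le1$, satisfies*
$$
\mathrm{opt}_k(L_1)\ge\frac{\kappa_-}{64(k+1)} .
$$

For bounded losses, the order $k^{-2}$ can be attained before the spectrum is chosen. The construction adapts Dudley's method for approximating convex bodies [5].

**Proposition 7.** *For every even $k\ge2$, a single regular $k$-parameter surrogate elicits every spectral risk with bounded spectrum to within $(\sup\sigma)/k^2$, for all laws on $[0,1]$.*

The same report therefore recovers any risk $\sup_\sigma[\rho_\sigma-\mathrm{penalty}(\sigma)]$ to within $\bar\sigma/k^2$, if the spectra involved are bounded by $\bar\sigma$. For fixed $\bar\sigma>1$, Theorem 4 shows that linear spectra are already the hardest members of this larger class, up to constants.

## 5 Guarantees for reweighted gradients

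A gradient method need not minimize any surrogate, and it can compare an example with others. We now allow both possibilities.

**Learning algorithms.** A *$(k,M)$-rule* consists of an arbitrary set $\Theta$, an estimating function $V(\theta;x)\in\mathbb R^k$, and a real weight $a(\theta;x_0,\dots,x_M)$. We call $\theta$ a *root* for $P$ if $\mathbf E_PV(\theta;X)=0$. At $w$, the rule takes a root for the law of $L(w;Z)$, draws independent observations $Z_0,\dots,Z_M$, and returns
$$
\widehat G:=a\big(\theta;L(w;Z_0),\dots,L(w;Z_M)\big)\,\nabla L(w;Z_0). \tag{2}
$$
Here $\nabla L$ is a measurable subgradient. The rule is given its root exactly, with no estimation error.

This covers plug-in weights from models fitted by moments, quantiles or likelihood equations. It covers descent on a differentiable surrogate $S(\theta;L)$, with $V=\nabla_\theta S$ and $a=\partial_xS$. A sorted minibatch of size $M+1$ has the same mean as a $(0,M)$-rule.

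A *rank rule* is the special case in which $\theta$ lists the quantiles at fixed levels, and $a$ depends only on the relative order of those quantiles and $x_0,\dots,x_M$.

**Technical conditions.** We consider atomless loss distributions, as in [11]. For each $\theta$, we assume that $V$ and $a$ are measurable and that $a$ is bounded on bounded sets. We also assume that the uniform law on $[0,1]$ has a root. No regularity in $\theta$ is assumed.

Define the *effective spectrum* and the *bias* by
$$
s_{\theta,P}(u):=\mathbf E\,a(\theta;Q(u),X_1,\dots,X_M),\qquad \mathrm{bias}_q:=\sup_{P,\theta}\|\sigma-s_{\theta,P}\|_{L^q[0,1]} .
$$
The $X_i$ are independent with law $P$, and the supremum is over atomless laws and their roots. An undefined expectation counts as infinite bias.

This bias measures the excess risk at points where the method stops moving on average. Given a known convex penalty $\Omega$, call $w$ a *rest point* if
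$$
\langle\mathbf E\widehat G,w'-w\rangle+\Omega(w')-\Omega(w)\ge0\quad\text{for all }w'\in\mathcal W.
$$

**Lemma 8.** *Let $1/p+1/q=1$ and $\sigma\in L^q$. Let $\mathcal W$ have diameter $\Delta$ in a Hilbert space, with integrable losses and finite $R$. Suppose that $w$ is a rest point with atomless loss law $P$ and root $\theta$, and that $\|\nabla L(w;Z)\|$ has $L^p$ norm at most $G$. Then*
$$
(R+\Omega)(w)-\inf_{\mathcal W}(R+\Omega)\le G\Delta\,\|\sigma-s_{\theta,P}\|_q .
$$
*For every atomless $P$ on $[0,1]$ and every root, the factor multiplying $G\Delta$ cannot be reduced, even in one dimension.*

Let $\mathcal S_{k,M}$ be the piecewise polynomials on $[0,1]$ with degree at most $M$ and at most $k$ breakpoints. The breakpoints are free, and continuity is not required.

**Theorem 9 (Quantiles and ranks are optimal).** *For every $(k,M)$-rule, there is a rank rule with at most $k$ levels and the same $M$ whose bias is no larger, simultaneously for all spectra and all $q\in[1,\infty]$. Its weights lie in the closed convex hull of the original weights. Consequently,*
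$$
\inf_{(k,M)\text{-rules}}\mathrm{bias}_q=\inf_{s\in\mathcal S_{k,M}}\|\sigma-s\|_q . \tag{3}
$$
*An unbiased $(k,M)$-rule exists if and only if $\sigma$ agrees almost everywhere with an element of $\mathcal S_{k,M}$.*

The lower bound uses only laws with positive, bounded densities on $[0,1]$. The upper bound holds for every atomless law, so heavy loss tails do not increase the optimal bias.

**Ancillary sample complexity.** Polynomials of high degree may require very large weights, and hence large variance. Since Theorem 9 preserves bounds on the weights, it also yields the tradeoff under such a bound.

**Theorem 10 (Bounded weights).** *Let $\Lambda\ge2$, $q\in[1,\infty]$ and $r:=[(k+1)(k+1+M)]^{-1/2}$. For an absolute constant $c>0$,*
$$
\frac{c\,r}{\log(\Lambda/r)}\le\sup_{\sigma\ 1\text{-Lipschitz}}\ \inf_{\substack{(k,M)\text{-rules}\\|a|\le\Lambda}}\mathrm{bias}_q\le\sqrt2\,r .
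$$

At $k=0$, this shows that the $M^{-1/2}$ bias bound for the plug-in weights in [11] is optimal over Lipschitz spectra, up to a logarithm. No bias correction with polynomially bounded weights improves the exponent. Tracking $k$ statistics divides the required ancillary sample size by about $k+1$, until $k$ reaches order $1/\varepsilon$ and no ancillary data are needed.

## 6 Fast implementations

The experiments of [11] use the exponential spectrum $\sigma(u)=ce^{cu}/(e^c-1)$. For it, (3) has an explicit form.

**Corollary 11.** *For the exponential spectrum with $c>0$, and all $k,M,q$,*
$$
\sigma(0)\,\tau\le\inf_{(k,M)\text{-rules}}\mathrm{bias}_q\le2\sigma(1)\,\tau,\qquad \tau:=\frac1{(M+1)!}\Big(\frac c{4(k+1)}\Big)^{M+1}.
$$

The fast procedure of [11] uses its ancillary sample only to fit a mean and a standard deviation. With those quantities estimated perfectly, it is a $(2,0)$-rule. At the experimental setting $c=1$, every such rule has bias at least
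$$
\frac1{12(e-1)}>0.048 .
$$
The bound continues to hold for any other two-parameter family fitted by estimating equations, and for any other weight formula.

By comparison, two ancillary losses and no model give bias below $0.0083$. Let $b_0+b_1u+b_2u^2$ interpolate $\sigma$ at the three Chebyshev nodes, and use (2) with
$$
a=b_0+b_1\mathbf 1\{x_1\le x_0\}+b_2\mathbf 1\{x_1\le x_0,\ x_2\le x_0\}.
$$
For this spectrum, bias $\varepsilon$ takes order $1/\varepsilon$ fitted statistics when $M=0$. It takes only order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ ancillary losses when $k=0$.

## 7 Concluding remarks

The cost of describing a loss distribution well enough to learn under a spectral risk is governed by one-dimensional approximation of the spectrum. Fitted statistics supply breakpoints, and ancillary observations supply polynomial degree. Within the class (2), this correspondence is exact.

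These are worst-case statements, and a correctly specified parametric model can do better. The quantity $M$ bounds the largest batch, so the results do not constrain the average cost of random batch sizes. We have not determined the sharp constant for $\mathrm{opt}_k$. We also leave open the case in which the estimating equations themselves involve several observations, since the laws sharing a root then need not form a convex set.

## A Detailed proofs

### A.1 Proofs from section 4

**Proof of Theorems 4 and 5.** We first prove a lower bound common to settings (a) and (b), and then choose the knots.

*Step 1: a sphere of distributions.* Suppose that $[u_j,u_j']$, $j=0,\dots,m$, are non-degenerate, non-overlapping intervals in $[0,1]$, listed from left to right. Write $\bar u_j$ for their midpoints, and suppose that
$$
\Gamma(\bar u_j)-\frac{\Gamma(u_j)+\Gamma(u_j')}2\ \ge\ \varepsilon\Big[\omega(\bar u_j)+\frac{\omega(u_j)+\omega(u_j')}2\Big]\quad\text{for all }j. \tag{4}
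$$
For $v\in\mathbb S^m$, divide the loss axis $[0,1)$ into consecutive half-open pieces of lengths $|v_0|,\dots,|v_m|$. On piece $j$, set $F_v=u_j'$ if $v_j>0$ and $F_v=u_j$ if $v_j<0$. Put $F_v=0$ below $0$ and $F_v=1$ from $1$ onward.

This is the distribution function of a law $P_v$, and $v\mapsto F_v$ is continuous in $L^1[0,1]$. The mixture $\bar P_v=(P_v+P_{-v})/2$ has distribution function $\bar u_j$ on piece $j$. Multiplying (4) by $|v_j|$, summing, and using Lemma 1 gives
$$
\rho(\bar P_v)-\frac{\rho(P_v)+\rho(P_{-v})}2\ \ge\ \varepsilon\Big[\mathrm{sc}(\bar P_v)+\frac{\mathrm{sc}(P_v)+\mathrm{sc}(P_{-v})}2\Big] \tag{5}
$$
for every $v$. The bracket is at least $\min_j\omega(\bar u_j)>0$.

*Step 2: the lower bound.* Replace $F_v$ by its average on each interval $[i/n,(i+1)/n)$. This amounts to unbiased random rounding to a fixed finite grid. The operation commutes with mixtures and preserves means, and the rounded law is continuous in $v$. Each distribution function changes on at most $m$ grid intervals. Hence (5) holds for the rounded laws up to $O(m/n)$, uniformly in $v$.

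Take $m=k$, and suppose that a regular $k$-parameter surrogate has error at most $\varepsilon'\,\mathrm{sc}(P)$. Apply Lemma 3 with $l=0$. For representation, the value of $B$ at the mixture is the average of its values at the endpoints. For elicitation, a subsequential limit of $\psi(\theta_i)$ approximates all three risks.

In either case, the left side of (5) for the rounded laws is at most $\varepsilon'$ times the bracket. Letting $n\to\infty$ gives $\varepsilon'\ge\varepsilon$. We have shown:

> If $k+1$ intervals satisfy (4), then every regular $k$-parameter surrogate has relative error at least $\varepsilon$, for both representation and elicitation.

*Step 3: arbitrary spectra.* Fix $0<\gamma<\gamma_k$. Starting from $0$, successively cut off intervals on which $D=\gamma$, using continuity of $D$. At least $k+1$ intervals are obtained. Otherwise, these intervals and the remainder would show that $\gamma_k\le\gamma$.

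On each interval, the gap between $\Gamma$ and its chord is concave and vanishes at the ends. Its midpoint value is therefore at least $\gamma/2$. So (4) holds with $\omega\equiv1$ and $\varepsilon=\gamma/4$. Letting $\gamma\uparrow\gamma_k$ proves both lower bounds.

Let $h$ interpolate $\Gamma$ on an optimal partition, so that $0\le\Gamma-h\le\gamma_k$. By Lemma 1, $S_h+\gamma_k/2$ has representation error at most $\gamma_k/2$. Lemma 2 turns this into an elicitation bound with one more parameter. The convex surrogate $S_h(\theta;L(w;z))$, with $\psi(w,\theta)=w$, gives $\mathrm{opt}_{k+d}(L)\le\gamma_k$.

For the linear spectrum, $\Gamma(u)=\kappa u(1-u)/2$. On $k+1$ equal intervals, the largest gap is $\kappa/(8(k+1)^2)$ and occurs at the midpoint. The upper and lower bounds on $\mathrm{val}_k$ then coincide.

*Step 4: the learning lower bound.* Fix $0<\gamma<\gamma_{k+1}$ and put $\delta=\gamma/2$. Steps 1 and 3 give a family on $\mathbb S^{k+1}$ for which the left side of (5) is at least $\delta$. Define
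$$
y(v):=\frac{\rho(P_v)+\rho(P_{-v})}2+\frac\delta2 .
$$
This function is continuous and even, and $0\le y(v)\le\rho(\bar P_v)\le1$.

Give $(X,Y)$ the law with $X\sim P_v$ and $Y=y(v)$, and round both coordinates independently to the grid. Up to $O(k/n)$, the risk of $L_0$ is $w\rho(P_v)+(1-w)y(v)$. The same formula holds for the mixture.

Apply Lemma 3 with $\phi(v)=\rho(P_v)$. At the resulting point,
$$
\rho(P_v)=y(v)-\delta/2,\qquad \rho(\bar P_v)\ge y(v)+\delta/2 .
$$
Let $w$ be a limit point of $\psi(\theta_i)$ along the common minimizing sequence. Up to rounding error, its excess risk is $(1-w)\delta/2$ at the endpoint and at least $w\delta/2$ at the mixture. One of these is at least $\delta/4=\gamma/8$. Letting $n\to\infty$ and $\gamma\uparrow\gamma_{k+1}$ completes Theorem 4.

*Step 5: the sharp lower bound.* Fix $0<\eta<1/2$ and partition $[\eta,1-\eta]$ into finitely many blocks $I$. Since $\Gamma''=-\sigma'$, a subinterval of $I$ of length $t$ has midpoint gap at least $t^2\min_I\sigma'/8$. When $\min_I\sigma'>0$, it therefore satisfies (4) with
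$$
t=4\sqrt{\varepsilon\max_I\omega\big/\min_I\sigma'} .
$$
The number of non-overlapping intervals obtained in this way is at least
$$
\frac1{4\sqrt\varepsilon}\sum_I|I|\sqrt{\frac{\min_I\sigma'}{\max_I\omega}}-O(1).
$$
Apply Step 2 with $(1+\eta)\varepsilon$ in place of $\varepsilon$. Let $\varepsilon\to0$, refine the blocks, and finally let $\eta\to0$. This proves the lower limit in Theorem 5.

*Step 6: the sharp upper bound.* Given knots, write $\widetilde f$ for the piecewise linear interpolant of $f$. The function $h=\widetilde\Gamma+\varepsilon\widetilde\omega$ is concave and is at most $\Gamma+\varepsilon\omega$. Thus $|h-\Gamma|\le\varepsilon\omega$ whenever
$$
\Gamma-\widetilde\Gamma\le\varepsilon(\omega+\widetilde\omega). \tag{6}
$$
On a block $I$, condition (6) holds if the knot spacing is at most $4\sqrt{\varepsilon\min_I\omega/\max_I\sigma'}$.

It remains to treat the two ends. Put $\kappa=\max\sigma'$ and $\omega_0=2\omega(1/2)$. Concavity gives $\omega(u)\ge\omega_0u$ on $[0,\eta]$. Between consecutive knots $b<b'$ in this interval,
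$$
\Gamma(u)-\widetilde\Gamma(u)\le\frac\kappa2(u-b)(b'-u)\le\frac\kappa2\,u\big(\sqrt{b'}-\sqrt b\big)^2 .
$$
Knots equally spaced in $\sqrt u$ therefore achieve (6) with at most $\sqrt{\kappa\eta/(2\omega_0\varepsilon)}+1$ intervals. The other end is symmetric.

Lemma 1 now gives a convex surrogate with error at most $\varepsilon\,\mathrm{sc}(P)$. In setting (b) it is $S_h$, and in setting (a) it is $S_{\widetilde\Gamma}+\varepsilon$. Counting knots and taking limits as in Step 5 proves the upper limit. Elicitation costs one more parameter by Lemma 2. ∎

**Proof of Theorem 6.** For the upper bound, let $h$ interpolate $\Gamma$ on $k+1$ equal cells, and use $S_h(\theta;L(w;z))$. Minimizing over $\theta$ gives the spectral risk $R_h$ whose spectrum $\sigma_h$ is the cellwise average of $\sigma$. We have $|\sigma-\sigma_h|\le\kappa_+/(2(k+1))$. The quantile functions of $L(w;Z)$ and $L(w';Z)$ differ by at most one. Hence the oscillation of $R-R_h$ on $\mathcal W$ is at most $\kappa_+/(2(k+1))$, which proves the claim.

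For the lower bound, put $\delta=\kappa_-/(8(k+1))$. Since $\sigma\ge0$ has integral one, $\kappa_-\le2$ and $\delta\le1/4$. For $v\in\mathbb S^k$, define a law of $(X,\zeta)$ by giving mass $|v_j|/2$ to each of
$$
(8j,-1),\ (8j+2,+1)\ \text{ if }v_j>0,\qquad (8j+4,-1),\ (8j+6,+1)\ \text{ if }v_j<0 .
$$
Group $j$ occupies an interval of ranks of length $|v_j|$. Let $m_{j1},\dots,m_{j4}$ be the integrals of $\sigma$ over its four quarters. Set
$$
y(v):=\sum_j(-m_{j1}-m_{j2}+m_{j3}+m_{j4})-\frac\delta2,\qquad \xi:=\frac{\zeta-y(v)}2 .
$$
The function $y$ is continuous and even, and $|y|\le1$, so $|\xi|\le1$.

Distinct values of $X$ are at least two apart. Adding $w\xi$ does not reverse their order, so $R$ is affine in $w$. Under the laws for $v$ and $-v$, its slope is $\delta/4$.

Under their mixture, the signs of $\zeta$ on the four quarters change from $(-,-,+,+)$ to $(-,+,-,+)$. The slope drops by
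$$
\sum_j(m_{j3}-m_{j2})\ge\frac{\kappa_-}{16}\sum_jv_j^2\ge\frac\delta2 ,
$$
so it is at most $-\delta/4$. Every $w\in[0,1]$ therefore has excess risk at least $\delta/8$ under either the endpoint law or the mixture.

Finally, round $y(v)$ randomly to a grid of spacing $1/n$. This gives a continuous family on a finite outcome set, and changes every risk by at most $1/n$. Apply Lemma 3 and let $n\to\infty$. ∎

**Proof of Proposition 7.** Write $k=2J$, and let $c_1,\dots,c_J$ be the midpoints of $J$ equal subintervals of $[-1,1]$. Applying Lemma 2 separately for each $j$ and summing the scores, we can use $k$ parameters to elicit all the numbers
$$
m_j:=\min_t\big[\mathbf E(X-t)_++\tfrac12(t-c_j)^2\big].
$$
For $\alpha\in[0,1]$, let $T(\alpha):=\int_{1-\alpha}^1Q=\min_t[\alpha t+\mathbf E(X-t)_+]$. The minimum is attained in $[0,1]$. Completing the square gives
$$
\widehat T(\alpha):=\min_j\big[m_j+\alpha c_j+\tfrac12\alpha^2\big]=\min_{j,t}\big[\alpha t+\mathbf E(X-t)_++\tfrac12(t-\alpha-c_j)^2\big].
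$$
Thus $0\le\widehat T-T\le1/(2J^2)$, and $\widehat T-k^{-2}$ is uniformly within $k^{-2}$ of $T$. Substitute it into
$$
\rho=\sigma(0)T(1)+\int T(1-\beta)\,\sigma(d\beta).
$$
The coefficients are non-negative and have total mass $\sup\sigma$. ∎

### A.2 Proofs from section 5

**Proof of Lemma 8.** The variable $U=F(L(w;Z))$ is uniform. The rearrangement inequality and convexity give
$$
R(w')\ge\mathbf E[\sigma(U)L(w';Z)]\ge R(w)+\big\langle\mathbf E[\sigma(U)\nabla L(w;Z)],w'-w\big\rangle .
$$
Also $\mathbf E\widehat G=\mathbf E[s_{\theta,P}(U)\nabla L(w;Z)]$. Hölder's inequality and the rest point condition prove the upper bound.

For sharpness, choose a bounded $\varphi$ with $\|\varphi\|_p\le1$ such that $\int\varphi(s_{\theta,P}-\sigma)$ is arbitrarily close to $\|s_{\theta,P}-\sigma\|_q$. Set
$$
L(w;X)=X+w\varphi(F(X)),\qquad\mathcal W=[0,\Delta],\qquad\Omega(w)=-w\int\varphi\,s_{\theta,P}.
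$$
Then $0$ is a rest point.

The right derivative of $R$ at $0$ is $\int\varphi\sigma$. Indeed, the lower bound was just shown. For CVaR, the upper bound follows by fixing the optimal threshold $t$ in $t+\mathbf E(L-t)_+/(1-\beta)$ and using $P\{X=t\}=0$. A general spectral risk is a probability mixture of CVaRs, including the mean, and the difference quotients are bounded by $\|\varphi\|_\infty$. Dominated convergence therefore applies.

As $\Delta\to0$, the excess at $0$ divided by $\Delta$ tends to $\int\varphi(s_{\theta,P}-\sigma)$. ∎

**Proof of Theorem 9.** Fix a root $\theta$ of the uniform law, and omit it from the notation. Thus $\int_0^1V=0$, and $a$ is bounded on $[0,1]^{M+1}$. We construct laws with this same root whose effective spectra converge weakly to that of a rank rule.

*Step 1: correcting small errors in the equations.* Let $\nu$ be the law of $V(U)$ for uniform $U$, and let $E$ be the linear span of its support. The matrix
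$$
A:=\int_0^1\frac{VV^\top}{1+|V|}
$$
is finite and positive definite on $E$. For $y\in E$, put $f_y=\langle A^{-1}y,V\rangle/(1+|V|)$. Then $\int f_yV=y$ and $\|f_y\|_\infty\le|A^{-1}y|$.

Hence there is a $\delta_0>0$ such that, whenever $y\in E$ and $|y|\le\delta_0$, the function $1+f_y-\int f_y$ is a probability density with values in $[1/2,3/2]$. Under this density, $V$ has mean $y$.

*Step 2: reducing to $k+1$ clusters.* The mean of a law on $\mathbb R^k$ belongs to the convex hull of its support. By Carathéodory's theorem,
$$
0=\sum_{j=0}^l\lambda_jv_j,\qquad l\le k,\quad\lambda_j>0,\quad\sum_j\lambda_j=1,\quad v_j\in\operatorname{supp}\nu .
$$
Fix $n\ge M+2$. Each set $\{x\in[0,1]:|V(x)-v_j|\le\delta_0/n\}$ has positive measure. Choose distinct density points of these sets, and restrict the sets to disjoint intervals around those points. Call the resulting sets $C_j$. After passing to a subsequence of $n$ and relabeling, we may assume $C_0<\dots<C_l$.

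Let $P'$ be any absolutely continuous law giving mass $\lambda_j$ to $C_j$. Its $V$-mean $y$ lies in $E$ and satisfies $|y|\le\delta_0/n$. Step 1 supplies a law $P''$ with $V$-mean $-(n-1)y$. Therefore $\theta$ is a root for
$$
P_n:=(1-1/n)P'+(1/n)P''. \tag{7}
$$

*Step 3: removing dependence on numerical values.* Divide each $C_j$ into $N$ consecutive pieces $C_{j,1}<\dots<C_{j,N}$ of equal measure. Color each subset $\{i_0<\dots<i_M\}$ of $\{1,\dots,N\}$ as follows. For every label vector $(j_0,\dots,j_M)$ and every permutation $\pi$ of $\{0,\dots,M\}$, record the average of $a$ over
$$
C_{j_0,i_{\pi(0)}}\times\dots\times C_{j_M,i_{\pi(M)}},
$$
rounded down to a multiple of $1/n$. The color is the resulting list. The number of possible colors is bounded independently of $N$.

By the finite Ramsey theorem, for large $N$ there is a set of $(l+1)n$ indices all of whose $(M+1)$-subsets have the same color. Assign its first $n$ indices to $C_0$, its next $n$ to $C_1$, and so on. Let $P'$ put mass $\lambda_j/n$ uniformly on each selected piece of $C_j$. Write $F'$ and $Q'$ for its distribution and quantile functions.

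Set $\beta_j=\sum_{i<j}\lambda_i$. Call $(\beta_j,\beta_{j+1})$ a *cell*, and divide each cell into $n$ equal *slots*. The map $Q'$ carries the uniform law on a slot to the uniform law on the corresponding piece. A *chamber* is a nonempty subset of $[0,1]^{M+1}$ specified by the cell of each coordinate and a strict order of the coordinates.

A product of $M+1$ distinct slots lies in one chamber. The order of the slots agrees with the order of their indices. By the choice of colors, the averages of
$$
a_n(u_0,\dots,u_M):=a(Q'(u_0),\dots,Q'(u_M))
$$
over any two such products in the same chamber differ by at most $1/n$.

Define $\bar a_n$ on each chamber to be one of these averages. There are finitely many chambers, so along a subsequence $\bar a_n$ converges to a function $\bar a$ that is constant on chambers. Its values lie in the closed convex hull of the range of $a$.

*Step 4: passing to the limit.* Slots have length at most $1/n$, and products with a repeated slot have total volume at most $(M+1)^2/n$. For continuous $\varphi$, it follows that
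$$
\int\varphi(u_0)\,a_n\ \longrightarrow\ \int\varphi(u_0)\,\bar a=\int_0^1\varphi s,\qquad s(u):=\int\bar a(u,u_1,\dots,u_M)\,du_1\cdots du_M .
$$
The left side equals $\mathbf E[\varphi(F'(X_0))a(X_0,\dots,X_M)]$ for independent draws from $P'$.

The laws $P'$ and $P_n$ in (7) are within $1/n$ in total variation, and their distribution functions are uniformly within $1/n$. Since $a$ is bounded and $\varphi$ is uniformly continuous, we obtain
$$
\int\varphi\,s_{\theta,P_n}\to\int\varphi s .
$$
The effective spectra are uniformly bounded, so this extends to every bounded measurable $\varphi$. Hence
$$
\int\varphi(\sigma-s)=\lim_n\int\varphi(\sigma-s_{\theta,P_n})\le\|\varphi\|_p\,\mathrm{bias}_q,\qquad \frac1p+\frac1q=1.
$$
Taking the supremum over $\varphi$ gives $\|\sigma-s\|_q\le\mathrm{bias}_q$. The construction did not depend on $\sigma$ or $q$.

*Step 5: identifying the rank rule.* Use the equations $V_j(\theta;x)=\mathbf 1\{x\le\theta_j\}-\beta_j$, for $j=1,\dots,l$. For an atomless law, the order of the thresholds and observations almost surely identifies the chamber of $(F(X_0),\dots,F(X_M))$. Use the value of $\bar a$ on that chamber as the weight. This is a rank rule, and its effective spectrum is $s$ for every atomless law.

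For $u$ in cell $j$, condition on the numbers $i$ and $i'$ of ancillary ranks in that cell below and above $u$. The conditional law of the chamber does not depend on $u$. Thus
$$
s(u)=\sum_{i+i'\le M}c_{j,i,i'}\binom M{i,\,i',\,M-i-i'}(u-\beta_j)^i(\beta_{j+1}-u)^{i'}(1-\lambda_j)^{M-i-i'}, \tag{8}
$$
where each $c_{j,i,i'}$ is an average of weights. In particular, $s\in\mathcal S_{k,M}$.

Conversely, suppose that $s\in\mathcal S_{k,M}$ equals $\sum_ib_{ji}u^i$ on cell $j$. Track the quantiles at its breakpoints. When $x_0$ lies between thresholds $j$ and $j+1$, use the weight
$$
\sum_{i=0}^Mb_{ji}\prod_{m=1}^i\mathbf 1\{x_m\le x_0\}.
$$
The effective spectrum is $s$. This proves (3) and the characterization of unbiased rules. ∎

**Proof of Theorem 10.** Write $K=k+1$.

*Step 1: the upper bound.* Track the quantiles at levels $j/K$, with $\theta_0=-\infty$ and $\theta_K=\infty$. If $x_0\in(\theta_j,\theta_{j+1}]$, let $N$ count the ancillary losses in $(\theta_j,x_0]$. Use
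$$
a=\sigma(\hat u),\qquad\hat u:=j/K+\min\{N/M,1/K\},
$$
taking $\hat u=j/K$ when $M=0$. A 1-Lipschitz spectrum is at most $3/2$, so this weight is admissible.

Given $F(x_0)=u$, the count $N$ is binomial with success probability $u-j/K\le1/K$. Hence
$$
\mathbf E|\hat u-u|\le\big(K\max\{K,M\}\big)^{-1/2}\le\sqrt2\,r ,
$$
which bounds the bias for every $q$.

*Step 2: smoothness of an effective spectrum.* By Theorem 9, it suffices to bound $\|\sigma-s\|_1$ from below for $s$ of the form (8), with coefficients bounded by $\Lambda$. Call a cell *long* if its length $\lambda$ is at least $1/(2K)$. Long cells cover at least half of $[0,1]$.

Let $u$ lie in the middle half of a long cell. Its distances $\alpha,\alpha'$ to the endpoints are at least $\lambda/4$. For complex $z$, we have $|\alpha+z|\le\alpha+\operatorname{Re}z+|z|^2/(2\alpha)$, and similarly for $|\alpha'-z|$. The polynomial (8) therefore satisfies
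$$
|s(u+z)|\le\Lambda\big(|\alpha+z|+|\alpha'-z|+1-\lambda\big)^M\le\Lambda e^{8KM|z|^2}.
$$
This is at most $e\Lambda$ for $|z|\le r/3$. Cauchy's estimate gives
$$
|s^{(m)}(u)|\le e\Lambda\,(3m/r)^m. \tag{9}
$$

*Step 3: an oscillating spectrum.* Set $m=\lceil7+\log(\Lambda/r)\rceil$, $\nu=\lceil9m/(2r)\rceil$ and $t=1/(2\nu)$. Consider
$$
\sigma(u)=1+\frac12\Big(u-\frac12\Big)+\frac{\sin(2\pi\nu u)}{4\pi\nu}.
$$
This function is positive, integrates to one, and has derivative in $[0,1]$.

Let $J$ be the second quarter of a long cell. Since $mt\le r/9\le\lambda/4$, the interval $[u,u+mt]$ stays in the middle half for every $u\in J$. Write $\Delta_t^m$ for the $m$th forward difference with step $t$. On $J$, direct calculation and (9) give
$$
|\Delta_t^m\sigma(u)|=2^m\frac{|\sin(2\pi\nu u)|}{4\pi\nu},\qquad|\Delta_t^ms(u)|\le e\Lambda\,3^{-m}.
$$
Since $|J|\ge2t$, we have $\int_J|\sin(2\pi\nu u)|\,du\ge|J|/\pi$. Consequently,
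$$
\int_{\text{cell}}|\sigma-s|\ge2^{-m}\int_J|\Delta_t^m(\sigma-s)|\ge|J|\Big(\frac1{4\pi^2\nu}-e\Lambda6^{-m}\Big)\ge\frac{|J|}{8\pi^2\nu}.
$$
The last inequality uses $\nu\le5m/r$ and $6^m/m\ge3^m\ge3^7\Lambda/r\ge40\pi^2e\Lambda/r$.

The intervals $J$ have total length at least $1/8$. Summing gives $\|\sigma-s\|_1\ge r/(320\pi^2m)$, which proves the claim. ∎

### A.3 Proof from section 6

**Proof of Corollary 11.** We use (3) and $\sigma^{(M+1)}=c^{M+1}\sigma$. On an interval of length $\lambda$, the monic Chebyshev polynomial of degree $M+1$ has uniform norm $2(\lambda/4)^{M+1}$. Interpolating at its zeros on each of $k+1$ equal cells gives the upper bound.

For the lower bound, let $U$ be the monic Chebyshev polynomial of the second kind, of degree $M+1$, on a cell of length $\lambda$. Classically, $\operatorname{sign}U$ is orthogonal to all polynomials of degree at most $M$, and $\int|U|=\lambda(\lambda/4)^{M+1}$. Let $s_0$ interpolate $\sigma$ at the zeros of $U$. For any polynomial $s$ of degree at most $M$, the interpolation remainder formula gives
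$$
\int_{\text{cell}}|\sigma-s|\ge\int_{\text{cell}}(\sigma-s_0)\operatorname{sign}U\ge\frac{c^{M+1}\sigma(0)}{(M+1)!}\,\lambda\Big(\frac\lambda4\Big)^{M+1}.
$$
Sum over the cells, and use $\sum_j\lambda_j^{M+2}\ge(k+1)^{-(M+1)}$ and $\|\cdot\|_q\ge\|\cdot\|_1$. ∎

## References

1. C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking & Finance* 26, 2002.
2. C. Acerbi and P. Simonetti. Portfolio optimization with spectral measures of risk. Preprint, 2002.
3. S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.
4. R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica* 63, 1989.
5. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 1974.
6. J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. *NeurIPS*, 2021.
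7. J. Finocchiaro, V. Ganson and D. Khurana. Smoothed elicitation complexity for approximate Γ-calibration of discrete classification tasks. arXiv:2605.23017, 2026.
8. T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics* 44, 2016.
9. R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika* 108, 2021.
10. Y. Ge and R. Jiang. SOREL: a stochastic algorithm for spectral risks minimization. arXiv:2407.14618, 2024.
11. M. J. Holland and E. M. Haress. Spectral risk-based learning using unbounded losses. arXiv:2105.04816, 2021.
12. K. Kawaguchi and H. Lu. Ordered SGD: a new stochastic optimization framework for empirical risk minimization. *AISTATS*, 2020.
13. D. Kim et al. Spectral-risk safe reinforcement learning with convergence guarantees. *NeurIPS*, 2024.
14. N. Lambert, D. Pennock and Y. Shoham. Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*, 2008.
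15. D. Levy, Y. Carmon, J. C. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
16. D. E. McClure and R. A. Vitale. Polygonal approximation of plane convex bodies. *Journal of Mathematical Analysis and Applications* 51, 1975.
17. R. Mehta, V. Roulet, K. Pillutla, L. Liu and Z. Harchaoui. Stochastic optimization for spectral risk measures. *AISTATS*, 2023.
18. S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* 32, 1985.
19. R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk* 2, 2000.
20. H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research* 17, 2016.
21. A. C.-C. Yao. Should tables be sorted? *Journal of the ACM* 28, 1981.
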